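\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathptmx,times,cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\vol}{\operatorname{vol}}
\renewenvironment{proof}{\vspace{.1cm}\noindent{\sc Proof.}\hspace{0.1cm}}{$\hfill\Box$\vspace{.3cm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE \bf Plaintext Size in Secure Control of Linear Plants: a Data-Rate Theorem for Affine Encoders with Mixed Uniform-Logarithmic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encrypted controllers based on the mixed uniform-logarithmic quantizer (MULQ) place the $\sigma$ leading decimal digits of a signal in a plaintext space of size $a=2\cdot10^\sigma-1$ and convey the exponent separately. Since the exponent is an unbounded integer, the classical data-rate theorem places no lower bound on $a$. In this paper, a nearly exact threshold is obtained for controllable discrete-time linear plants of any order, with adaptive affine encoders and arbitrary causal controllers. With one message per sample and Mahler measure $M$, global exponential stabilization is possible if $M<a+2$, whereas a dense set of initial states gives unbounded trajectories if $M>a+2.05$. For polynomial encoders of fixed degree and plants of fixed order, $\log_{10}M-\log_{10}\log_{10}M-O(1)$ digits remain necessary, even to keep a set of positive measure bounded. Fine logarithmic quantizers are shown to have no threshold that depends on $M$ alone. Finally, the best local convergence factor of a sampled, infinitesimally and minimally rigid planar formation with MULQ measurements is determined at generic targets, up to a factor of about two.
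\end{abstract}

\section{Introduction}

Homomorphic encryption allows a feedback law to be evaluated by an edge server that never sees the signals \cite{kogiso,kim}. The server computes with integers from a bounded plaintext space, and larger spaces require larger cryptographic parameters. It is therefore important to know how small this space can be.

Marcantoni, Jayawardhana, Perez Chaher and Bunte \cite{source} reconciled a bounded plaintext space with exact convergence by means of the mixed uniform-logarithmic quantizer (MULQ), that is, rounding to $\sigma$ significant decimal digits. The digits form the plaintext, which takes $a=2\cdot10^\sigma-1$ values, and the exponent travels separately. Using a sector bound, they proved local stability of an encrypted formation for large $\sigma$. They also observed that their bound is conservative, and suggested using the MULQ in other secure control problems. This raises the question of how many digits are needed when the controller can be chosen freely.

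Two established theories come close to this question. The data-rate theorem \cite{wong,tatikonda,nair,kostina} requires the message alphabet to be at least as large as the Mahler measure $M$ of the plant. The alphabet of the MULQ is infinite, however, and its exponent might carry much of the information. Converses for general observation laws \cite{li} are stated in terms of an information rate, which here is the unknown quantity. The theory of logarithmic quantizers \cite{elia,fu} allows infinite alphabets, and shows that a single-input plant tolerates a relative error $\delta$ exactly when $\delta<1/M$. Its converse concerns quadratic stabilization. In related work, arbitrary controllers are treated in \cite{ding} for a scalar plant with multiplicative observation noise, and the entropy of floating-point numbers is studied in \cite{daniels}. To our knowledge, none of these works gives the number of digits needed by an arbitrary controller for a plant of arbitrary order.

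We make three contributions. The main one is a data-rate theorem for controllable discrete-time linear plants with adaptive affine encoders: in every dimension, one MULQ message is worth at least $a+2$ and at most $a+2.05$ letters (Theorem \ref{thm:main}). The entire exponent thus adds about two letters to the plaintext space. Secondly, we examine what this depends on. The leading term of the lower bound on $\sigma$ survives polynomial encoding, for fixed degree and plant order (Theorem \ref{thm:poly}). In contrast, with a fine logarithmic quantizer some high-order plants tolerate about twice the Mahler measure that a scalar plant does (Theorem \ref{thm:log}). Thirdly, we obtain a local speed limit for a sampled version of the formations of \cite{source}, at generic targets (Proposition \ref{prop:formation}).

The comparison of volumes and the successive refinement used below are standard \cite{tatikonda,nair}, and the use of concavity to control cuts of a convex set goes back to Gr\"unbaum \cite{grunbaum}. The key new ingredient is a nearly sharp inequality for log-concave densities on the cells of the MULQ.

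Section \ref{sec:prelim} describes the control schemes and recalls some convex geometry. The inequality is proved in Section \ref{sec:mulq}, and the stabilization results in Section \ref{sec:main}. Formations are treated in Section \ref{sec:formation}. Examples and conclusions follow in Sections \ref{sec:examples} and \ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Plants and quantized control schemes}

We write $\log$ for the base 10 logarithm, $\ln$ for the natural one and $\eu$ for Euler's number. The MULQ with $\sigma\geq1$ digits is given by $Q_\sigma(0)=0$ and
\begin{equation}\label{eq:Q}
Q_\sigma(y)=\frac{\lceil S(y)y\rfloor}{S(y)},\qquad S(y)=10^{\sigma-1-\lfloor\log|y|\rfloor},
\end{equation}
where $\lceil\cdot\rfloor$ rounds half away from zero. Its values are the numbers $j10^k$ with $j,k\in\Z$ and $|j|<10^\sigma$, and it satisfies $|y-Q_\sigma(y)|\leq0.5\cdot10^{1-\sigma}|y|$ \cite{source}.

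Consider the plant
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\R^n,
\end{equation}
with input $u_t$, disturbance $w_t$ and eigenvalues $\lambda_1,\dots,\lambda_n$. For a convergence factor $\gamma\in(0,1]$, let
\[
M_\gamma:=\prod_{l=1}^n\max\{1,|\lambda_l|/\gamma\}.
\]
The Mahler measure is $M:=M_1$.

A {\it scheme} sends, at each time $t$, the $r$ messages
\begin{equation}\label{eq:scheme}
Q_{\sigma_i}\big(\phi_{t,i}(x_0,\dots,x_t)\big),\qquad i=1,\dots,r,
\end{equation}
one after another. The real-valued encoder $\phi_{t,i}$ may depend in any way on the earlier messages. The input $u_t$ may be any function of the messages up to time $t$, exponents included. The scheme is {\it affine} if all encoders are affine, and it has {\it degree $D$} if they are polynomials of degree at most $D$. As in \cite{source}, the plaintext size $a_i:=2\cdot10^{\sigma_i}-1$ counts the digits only.

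Affine schemes include fixed linear sensors, linear prefilters, and adaptive gains and offsets. Since $u_t$ is unrestricted, our lower bounds hold for any computation by the server and the actuators, provided that decryption is exact. Some restriction on the encoders is needed, because an arbitrary encoder can write any integer into the exponent.

\subsection{Facts from convex geometry}

An integrable function $f\geq0$ is {\it log-concave} if $\ln f$ is concave, with $\ln0=-\infty$. We use the following results.

\begin{description}
\item[{\bf (F1).}] The image of the uniform distribution on a convex body under a surjective affine map has a log-concave density. If $f$ is log-concave on $\R$, so is $y\mapsto\int_y^\infty f$ in the same sense of a concave logarithm \cite{prekopa}.
\item[{\bf (F2).}] Let $K$ occupy a fraction $\mu>0$ of the volume of a convex body $\Omega\subset\R^n$. Every polynomial $P$ of degree at most $D$ satisfies $\sup_\Omega|P|\leq(4n/\mu)^D\sup_K|P|$ \cite{brudnyi}.
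\item[{\bf (F3).}] For every $\epsilon>0$ there is a $k$ with the following property. If $X\in\R^k$ has a log-concave density, zero mean and identity covariance, then for some unit vector $\theta$ the law of $\theta^TX$ differs from the standard normal law by at most $\epsilon$ on every Borel set \cite{klartag}.
\item[{\bf (F4).}] In every direction, the width of a convex body in $\R^n$ is at most $2(n+1)$ times the standard deviation of its uniform distribution \cite{kls}.
\end{description}

\section{Cells of the Mixed Uniform-Logarithmic Quantizer}\label{sec:mulq}

A {\it cell} is the preimage of a value of $Q_\sigma$. Put
\[
\nu:=10^{\sigma-1},\qquad y_0:=\nu+\tfrac12,\qquad b:=10\nu-\tfrac12=\tfrac a2 .
\]
By \eqref{eq:Q}, the interval $[y_0,b)$ consists of cells of length one, and it is followed by the cell $[b,10y_0)$ of length $11/2$. All other cells, except $\{0\}$, are obtained from these by multiplication with $\pm10^k$.

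There are infinitely many cells, so a general probability density can give each of them an arbitrarily small mass. The next lemma shows that a log-concave density cannot, and that the uniform density is almost extremal.\vspace{0.2cm}

\begin{lemma}\label{lem:cells}
For every $\sigma\geq1$ the following hold.
\begin{description}
\item[{\bf (A1).}] Every cell meets $[-\frac{a+2}2,\frac{a+2}2]$ in a set of length at most one.
\item[{\bf (A2).}] Every log-concave probability density on $\R$ gives some cell a mass of at least $1/(a+2.05)$.
\end{description}
\end{lemma}

\begin{proof}
Since $(a+2)/2=b+1$, {\bf (A1)} follows from the description of the cells.

For {\bf (A2)}, divide the density by its largest cell mass and treat the two half-lines separately. It suffices to show that a log-concave $f$ on $(0,\infty)$, with mass at most one in every cell, has total mass at most $b+1.025$. Write $F(y)=\int_0^yf$ and $G(y)=\int_y^\infty f$. We may assume that $G(0)>\nu+1$. Replacing $f(y)$ by $10^kf(10^ky)$ permutes the cell masses, so we may also assume that
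\begin{equation}\label{eq:decade}
G(y_0)>\nu+1\geq G(10y_0)=:v .
\end{equation}
We shall cut the half-line at a point $y_1=b-j$ and bound the mass on each side.

{\it Step 1: the right side.} We claim that there is an integer $j$ with $0\leq j\leq\frac32\nu+2$ and
\begin{equation}\label{eq:right}
G(b-j)\leq j+1.025 .
\end{equation}
As $[b,10y_0)$ is a cell, $G(b)\leq v+1$. Hence $j=0$ works if $v\leq1/40$. Otherwise take $j=\lceil3v/2\rceil$, which lies in the required range by \eqref{eq:decade}, and put $\alpha=2j/11$. By {\bf (F1)}, $\ln G$ is concave. Using this at $b-j$, $b$ and $b+11/2$ gives
\[
G(b-j)\leq g_j(v):=(v+1)(1+1/v)^{\alpha}.
\]
The function $g_j$ decreases on $(0,\alpha)$ and increases afterwards. If $j=1$, then $1/40<v\leq2/3$, and \eqref{eq:right} follows from
\[
g_1(\tfrac1{40})=\tfrac{41}{40}\,41^{2/11}<2.02,\qquad g_1(\tfrac23)=\tfrac53(\tfrac52)^{2/11}<2.
\]
If $j\geq2$, then $\alpha<2(j-1)/3<v\leq2j/3$, so $g_j(v)\leq g_j(2j/3)$. For $j=2$ this equals $\frac73(\frac74)^{4/11}<3$. For $j\geq3$ it is at most
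\[
(\tfrac23j+1)\eu^{3/11}\leq\tfrac43(\tfrac23j+1)\leq j+1 .
\]
This proves the claim. The point $y_1:=b-j$ is a half-integer, and
\begin{equation}\label{eq:y1}
y_1\geq8.5\nu-2.5\geq4\nu+2>y_0+1 .
\end{equation}

{\it Step 2: the left side.} We claim that $F(y_1)\leq y_1$. This is clear if $F(y_0)\leq y_0$, since $[y_0,y_1)$ consists of $y_1-y_0$ cells.

Suppose that $F(y_0)>y_0$. As $G(y_0+1)>\nu$, there is mass on both sides of $I=[y_0,y_0+1]$, so $f>0$ on $I$. The midpoint of $I$ is $\nu+1$. Let $h(y)=h_0\eu^{-s(y-\nu-1)}$ agree with $f$ at the two ends of $I$. By log-concavity, $h\leq f$ on $I$ and $h\geq f$ outside $I$. Jensen's inequality gives $h_0\leq\int_Ih\leq1$ and $\int_If\leq1\leq\int_Ih/h_0$. Consequently,
\[
F(y_1)\leq\psi(s):=\int_0^{y_1}\eu^{-s(y-\nu-1)}\,{\rm d}y .
\]
We have $s>0$, since otherwise $f\leq1$ on $(0,y_0)$. Moreover,
\[
\nu<G(y_0+1)\leq\int_{y_0+1}^\infty h=\frac{\int_Ih}{\eu^s-1}\leq\frac1{\eu^s-1},
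\]
so $s<s_1:=\ln(1+1/\nu)$. The function $\psi$ is convex and $\psi(0)=y_1$. Using $s_1\geq1/(\nu+\frac12)$ and \eqref{eq:y1}, we also find
\[
\psi(s_1)\leq\frac{(1+1/\nu)^{\nu+1}}{s_1}\leq4\nu+2\leq y_1 .
\]
Hence $\psi(s)\leq y_1$, as claimed.

The two steps give $F(y_1)+G(y_1)\leq b+1.025$.
\end{proof}

The constant $2.05$ in {\bf (A2)} cannot be lowered to $2$. Indeed, take $f=1$ on $[-b,b]$ and $f(y)=\eu^{-s(|y|-b)}$ elsewhere. For $s$ slightly below one, all cell masses are at most one, while the total mass is $a+2/s$.

\section{Plaintext Size for Secure Stabilization}\label{sec:main}

\subsection{The data-rate theorem for affine schemes}

Under an affine scheme, the initial states that produce a given string of messages form a convex set. Lemma \ref{lem:cells} therefore applies to every new message, regardless of what the controller has done before.\vspace{0.2cm}

\begin{theorem}\label{thm:main}
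Consider the plant \eqref{eq:plant} with the messages \eqref{eq:scheme}, and let $\gamma\in(0,1]$.
\begin{enumerate}
\item[(i)] Suppose that $M_\gamma>\prod_{i=1}^r(a_i+2.05)$. Then, for every affine scheme and $w=0$, the sequence $\gamma^{-t}\|x_t\|$ is unbounded for a dense set of initial states.
\item[(ii)] Suppose that $M_\gamma<\prod_{i=1}^r(a_i+2)$ and that $(A,B)$ is controllable. Then there are an affine scheme and constants $C$ and $\tilde\gamma\in(0,\gamma)$ such that, for all $x_0$, $w$ and $t$,
\begin{equation}\label{eq:iss}
\|x_t\|\leq C\tilde\gamma^{\,t}\|x_0\|+C\sum_{s<t}\tilde\gamma^{\,t-s}\|w_s\| .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\kappa=\prod_i(a_i+2.05)$. Let $E$ be the real invariant subspace of $A$ belonging to the eigenvalues with $|\lambda_l|>\gamma$. Take any closed ball $\Omega$ of positive radius in any translate of $E$, and measure volumes in this translate.

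Let $K\subset\Omega$ be a convex set of positive volume on which all messages sent so far are constant. The past inputs and the next encoder are then the same for all $x_0\in K$. Hence the next number to be quantized is an affine function of $x_0\in K$. If this function is constant, we keep $K$. Otherwise, by {\bf (F1)} and {\bf (A2)}, it lies in a single cell on a fraction at least $1/(a_i+2.05)$ of $K$. We replace $K$ by that part, which is convex because cells are intervals.

Starting from $\Omega$, after $T$ samples we obtain a convex set $K_T$ with
\begin{equation}\label{eq:lower}
\vol K_T\geq\kappa^{-T}\vol\Omega ,
\end{equation}
on which $x_T=A^Tx_0+v_T$ with a fixed vector $v_T$. Here and below, $A^T$ is the $T$-th power of $A$. Since $|\det A|_E|=\gamma^{\dim E}M_\gamma$, for every $R>0$ we have
\begin{equation}\label{eq:upper}
\vol\{x_0\in\Omega:\|A^Tx_0+v_T\|\leq R\gamma^T\}\leq c_RM_\gamma^{-T},
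\end{equation}
where $c_R$ depends only on $R$ and $\dim E$.

For large $T$, the bound \eqref{eq:upper} is smaller than \eqref{eq:lower}. The interior of $K_T$ then contains a closed ball of positive radius on which $\|x_T\|>R\gamma^T$. Repeating the argument with $R=1,2,\dots$, each time starting from the ball just found, gives nested closed balls. At a common point, $\gamma^{-t}\|x_t\|$ is unbounded. As $\Omega$ was arbitrary, such points are dense.

(ii) Choose $\gamma_1<\tilde\gamma<\gamma$ with $M_{\gamma_1}<\prod_i(a_i+2)$, and use real Jordan coordinates. The scheme works in blocks of $T$ samples. Let $x$ be the state at the start of a block and $\xi=A^Tx$.

During the first $n$ samples, send the coordinates of $x$, and let $L$ be twice the largest modulus received. Then $\|x\|_\infty\leq L\leq3\|x\|_\infty$. The controller thus knows that $|\xi_l|\leq cT^n|\lambda_l|^TL$, where $c$ depends only on $A$.

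Next, refine the coordinates of $\xi$ one after another. If $\xi_l$ is known to lie in an interval, the encoder maps that interval affinely onto $[-\frac{a_i+2}2,\frac{a_i+2}2]$. By {\bf (A1)}, the message confines $\xi_l$ to an interval that is $a_i+2$ times shorter. Stop when the half-length is at most $\gamma_1^TL$. The product of the factors $a_i+2$ spent on all coordinates is
\[
O\big(T^{n^2}M_{\gamma_1}^T\big),
\]
which is less than $\prod_i(a_i+2)^{T-2n}$ for large $T$. Hence an estimate $\hat\xi$ with $\|\xi-\hat\xi\|_\infty\leq3\gamma_1^T\|x\|_\infty$ is available $n$ samples before the end of the block.

The input is zero until then. By controllability, the last $n$ inputs can be chosen, linearly in $\hat\xi$, to contribute $-\hat\xi$ to the final state. Fix $T$ so large that also $3\gamma_1^T\leq\tilde\gamma^{\,T}$. The final state then has maximum norm at most $\tilde\gamma^{\,T}\|x\|_\infty+C'\sum_s\|w_s\|$, where the sum runs over the block. Inside the block, the state is bounded by a constant times the sum of $\|x\|$ and the norms of the preceding disturbances in the block. Iterating gives \eqref{eq:iss}.
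\end{proof}

Although the exponent hardly moves the threshold, it does improve the kind of stability that is achieved. Estimate \eqref{eq:iss} gives a finite disturbance gain, which a finite alphabet cannot provide for an unstable plant \cite{martins}. The scheme in (ii) has a centralized encoder with memory, and we make no claim about the cost of evaluating it homomorphically. Part (i) covers decentralized and memoryless affine schemes as special cases.

\subsection{Polynomial encoders}

The sensors in \cite{source} quantize squared distances, so polynomial encoders are of direct interest. For these, the sets of indistinguishable initial states need not be convex. We use instead the convex set of polynomials that are bounded by one on such a set. This also allows us to weaken the control objective.\vspace{0.2cm}

\begin{theorem}\label{thm:poly}
Let $w=0$ and $\gamma\in(0,1]$. Suppose that a scheme of degree $D\geq1$ keeps $\gamma^{-t}\|x_t\|$ bounded for every $x_0$ in a set of positive Lebesgue measure. Put $\Lambda=M_\gamma^{1/r}$, $q=\binom{n+D}{D}$ and $\bar\sigma=\frac1r\sum_i\sigma_i$. Then
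\begin{equation}\label{eq:poly}
\bar\sigma\geq\log\Lambda-\log(1+\ln\Lambda)-\log(2\eu qD).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\Lambda>1$. There are a ball $\Omega\subset\R^n$, with normalized volume $\mu$, and a constant $R$ such that
\[
X:=\{x_0\in\Omega:\|x_t\|\leq R\gamma^t\text{ for all }t\}
\]
has $\mu(X)>0$. A {\it class} of depth $\ell$ is the set of $x_0\in\Omega$ that produce a given string of $\ell$ first messages. There are countably many classes, so those of measure zero can be discarded. By \eqref{eq:upper} and Fubini's theorem, every class $K$ of depth $\ell=rT$ satisfies
\begin{equation}\label{eq:good}
\mu(K\cap X)\leq c\Lambda^{-\ell},
\end{equation}
with $c$ independent of $K$ and $T$.

On a class $K$, the next number to be quantized is a polynomial $P(x_0)$ of degree at most $D$. Write $\|P\|_K=\sup_K|P|$. To each class $K'\subset K$ of the next depth, assign the index
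\[
j=\big\lfloor\log(\|P\|_K/\|P\|_{K'})\big\rfloor\geq0,
\]
or $j=0$ if $P=0$. An interval $(y,10y]$ with $y>0$ meets the closures of at most $9\cdot10^{\sigma_i-1}+1$ cells. Counting both signs, at most $2\cdot10^{\sigma_i}$ classes $K'$ have any given index. Let $J(K)$ be the sum of the indices along the chain of classes from $\Omega$ to $K$. For $0<\zeta<1$, summation over the classes of depth $\ell=rT$ gives
\begin{equation}\label{eq:kraft}
\sum_K\zeta^{J(K)}\leq\Big(\frac{2\cdot10^{\bar\sigma}}{1-\zeta}\Big)^{\ell}.
\end{equation}

We next show that $J(K)$ can be large only if $K$ is small. Let $\mathcal B(K)$ be the unit ball of $\|\cdot\|_K$ in the $q$-dimensional space of polynomials of degree at most $D$. Then $\mathcal B(K')\supset\mathcal B(K)$, and the central chord of $\mathcal B(K')$ in the direction of $P\neq0$ is at least $10^j$ times as long as that of $\mathcal B(K)$. For a symmetric convex body, consider the product of the length of this chord and the volume of the orthogonal projection along it. The volume of the body is at most this product, since the central chord is the longest. It is at least $1/q$ times the product, since the Steiner symmetral contains a double cone. Therefore
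\[
\vol\mathcal B(K')\geq\frac{10^j}{q}\vol\mathcal B(K),
\]
which also holds if $P=0$. By {\bf (F2)}, $\mathcal B(K)\subset(4n/\mu(K))^D\mathcal B(\Omega)$. Comparing volumes, we obtain
\begin{equation}\label{eq:J}
J(K)\leq\ell\log q+qD\log(4n/\mu(K)).
\end{equation}

Take $\theta=1/(1+\ln\Lambda)$ and $\zeta=10^{-\theta/(qD)}$. Then $\zeta^{-\log q}=q^{\theta/(qD)}\leq\eu^\theta$. Since $qD/\theta\geq2$, we also have
\[
\frac1{1-\zeta}\leq1+\frac{qD}{\theta\ln10}\leq\frac{qD}\theta .
\]
Inequality \eqref{eq:J} now yields $\mu(K)^\theta\leq(4n)^\theta\eu^{\theta\ell}\zeta^{J(K)}$. Combining this with \eqref{eq:good} and \eqref{eq:kraft},
\begin{align*}
0<\mu(X)&\leq\sum_K\mu(K)^\theta(c\Lambda^{-\ell})^{1-\theta}\\
&\leq(4n)^\theta c^{1-\theta}\Big(\frac{2\cdot10^{\bar\sigma}qD\,(\eu\Lambda)^\theta}{\theta\Lambda}\Big)^{\ell}.
\end{align*}
As $\ell$ can be arbitrarily large, the last fraction is at least one. Since $(\eu\Lambda)^\theta=\eu$, this is \eqref{eq:poly}.
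\end{proof}

\subsection{Comparison with the logarithmic quantizer}

In Theorem \ref{thm:main}, the order of the plant can move the threshold by at most $0.05$ letters per message. This depends on the particular cells of the MULQ. Consider instead the logarithmic quantizer with ratio $\beta>1$, whose cells are $\{0\}$ and $\pm[\beta^k,\beta^{k+1})$, $k\in\Z$. Its sector bound is $\delta=(\beta-1)/(\beta+1)$ \cite{fu}.\vspace{0.2cm}

\begin{theorem}\label{thm:log}
Let $(A,B)$ be controllable, $\gamma=1$ and $r=1$. Consider affine schemes with the logarithmic quantizer, and put $\kappa=\delta^{-1}+3$.
\begin{enumerate}
\item[(i)] The conclusion of Theorem \ref{thm:main}(i) holds if $M>\eu\kappa$. For $n=1$ it holds if $M>\kappa$.
\item[(ii)] The conclusion of Theorem \ref{thm:main}(ii) holds if $M<\kappa$.
\item[(iii)] For every $M_0$ with $1\leq M_0<\sqrt{2\pi\eu}/\ln\beta$ there is a $\rho_0>1$, independent of $n$, such that the conclusion of Theorem \ref{thm:main}(ii) holds whenever $M\leq M_0$ and $A$ has spectral radius at most $\rho_0$.
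\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau=1/(\beta-1)$, so that $\kappa=2(\tau+2)$.

(i) We only need substitutes for {\bf (A2)}. Let $f$ be log-concave on $(0,\infty)$, with tail $G$ and with cell masses at most one. If $G(0)>\tau+1$, choose $y=\beta^k$ with $G(y)>\tau+1\geq G(\beta y)$. Then $G(y)\leq\tau+2$ and $G(y)/G(\beta y)\leq1+1/\tau$. Concavity of $\ln G$ at $0$, $y$ and $\beta y$ gives
\[
G(0)\leq(\tau+2)(1+1/\tau)^\tau\leq\eu\kappa/2 .
\]
For $n=1$, only uniform densities occur. If the support of $f$ contains no whole cell, the mass is at most two. Otherwise, let $[y,\beta y)$ be its last whole cell. The mass is at most $\tau$ to the left of this cell and at most one to its right, so the total is at most $\kappa/2$.

(ii) Every cell covers at most a fraction $1/\kappa$ of the interval $[1-2\beta,2\beta-1]$. This replaces {\bf (A1)}. The first $n$ messages of a block now give $\|x\|_\infty\leq L\leq\beta\|x\|_\infty$, and the rest of the proof is unchanged.

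(iii) The standard normal density $\varphi$ satisfies $|y|\varphi(y)\leq1/\sqrt{2\pi\eu}$. Every cell therefore has normal mass at most $\omega_0:=\ln\beta/\sqrt{2\pi\eu}$. Choose $\epsilon>0$ with $\omega:=\omega_0+2\epsilon<1/M_0$, take $k$ from {\bf (F3)}, and choose $\rho_0>1$ with
\begin{equation}\label{eq:budget}
\frac{\ln M_0}{\ln(1/\omega)}+k\log_2\rho_0<1 .
\end{equation}
We change only the refinement of $\xi=A^Tx$ within a block. If $L=0$ there is nothing to do, so we normalize to $L=1$. Let $K$ be the convex set in which $\xi$ is known to lie, initially $A^T[-1,1]^n$. Let $K_\eta$ be its closed $\eta$-neighborhood, where $\eta>0$ does not depend on $T$. Initially, $\vol K_\eta=O(T^{n^2}M_0^T)$.

Suppose that the uniform distribution on $K_\eta$ has at least $k$ principal axes with standard deviation at least $\eta/\epsilon$. Project onto $k$ of them, normalize the mean and covariance, and apply {\bf (F1)} and {\bf (F3)}. This gives an affine function $\phi$ with $\|\nabla\phi\|\leq\epsilon/\eta$, whose law is within $\epsilon$ of the standard normal law. Quantize and send $\phi(\xi)$, and intersect $K$ with the corresponding slab. The new $K_\eta$ lies in the old one, and on it $\phi$ is within $\epsilon$ of a single cell. Its volume is thus at most
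\[
\omega_0+2\epsilon/\sqrt{2\pi}+\epsilon\leq\omega
\]
times the old volume. Since $K_\eta$ always contains a ball of radius $\eta$, this step can be repeated at most $T\ln M_0/\ln(1/\omega)+O(\ln T)$ times.

When it is no longer possible, {\bf (F4)} bounds the width of $K$ by $2(n+1)\eta/\epsilon$ along all but at most $k$ principal axes. Along each remaining axis, bisection using the sign of the message reaches the same width in at most $T\log_2\rho_0+O(\ln T)$ messages. By \eqref{eq:budget}, both phases fit into $T-2n$ samples when $T$ is large. Undoing the normalization, the estimate satisfies
\[
\|\xi-\hat\xi\|_\infty\leq2\sqrt n\,(n+1)(\eta/\epsilon)\beta\|x\|_\infty .
\]
We choose $\eta$ so that this is at most $\|x\|_\infty/2$, and then choose $T$. Estimate \eqref{eq:iss} follows as before, with $\tilde\gamma=2^{-1/T}$.
\end{proof}

As $\beta\to1$, the ratio of $\sqrt{2\pi\eu}/\ln\beta$ to $\kappa$ tends to $\sqrt{\pi\eu/2}\approx2.07$. For fine logarithmic quantizers, stabilizability by affine schemes is therefore not determined by $M$. The gain comes from the nearly Gaussian projections of high-dimensional uncertainty sets. By Lemma \ref{lem:cells}, such projections offer no comparable gain with the MULQ.

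\section{A Speed Limit for Secure Formation Control}\label{sec:formation}

We now return to the formations of \cite{source}, in the sampled form $p_{t+1}=p_t+u_t$. Let the planar target $p^*$ be infinitesimally and minimally rigid, with $m$ edges. For the $k$-th edge $(i,j)$, let $z_k=p_i-p_j$ and $e_k(p)=\|z_k\|^2-\|z_k^*\|^2$. By the rigidity assumption, the Jacobian $H$ of $e$ at $p^*$ has full row rank $m$.

At each time, the controller receives $Q_\sigma(e_k)$ for every edge. It also receives the coordinates of $z_k$, quantized by a MULQ with any fixed number of digits. We call $\gamma\in(0,1)$ {\it attainable} if there is a $C$ such that, for every small $\varrho>0$, some causal controller gives
\[
\|p_t-p^*\|\leq C\varrho,\qquad\|e(p_t)\|\leq C\gamma^t\varrho
\]
for all $t$, whenever $\|p_0-p^*\|\leq\varrho$. The controller may be centralized and may know $p^*$.\vspace{0.2cm}

\begin{proposition}\label{prop:formation}
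Assume that every coordinate of every $z_k^*$ lies in the interior of a cell, as is the case for almost all $p^*$. Then $\gamma=10^{-\sigma}$ is attainable, and no $\gamma<1/(2\cdot10^\sigma+1.05)$ is attainable.
\end{proposition}

\begin{proof}
For the first claim, let $H^\dagger$ be a right inverse of $H$ and take $u=-H^\dagger Q_\sigma(e)$. While $\|p-p^*\|=O(\varrho)$, the next error is $e-Q_\sigma(e)+O(\varrho\|e\|)$. If $\|e\|_\infty<10^j$ with $j\in\Z$, then $\|e-Q_\sigma(e)\|_\infty\leq\frac12 10^{j-\sigma}$. For small $\varrho$, the next error therefore has maximum norm below $10^{j-\sigma}$. The inputs are then bounded by a geometric series with sum $O(\varrho)$, which preserves $\|p-p^*\|=O(\varrho)$ and closes the induction.

For the second claim, let $\gamma$ be attainable and fix $T$. For small $\varrho$, the quantized $z_k$ are constant. On a set of initial states with the same earlier messages, $p_t=p_0+v_t$ with a fixed $v_t$, and
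\[
e_k(p_t)=H_k(p_0+v_t-p^*)+O(\varrho^2),
\]
where $H_k\neq0$ is the $k$-th row of $H$. Start from the ball $\|p_0-p^*\|\leq\varrho$ and select cells for these affine functions as in the proof of Theorem \ref{thm:main}(i). At each step, also remove the points where the affine function is closer to an end of the selected cell than the $O(\varrho^2)$ error bound, or exactly that close. The remaining set is convex, and the true message is constant on it. Each removal costs a fraction $O(\varrho)$ of the ball.

After $T$ samples, a fraction at least $(a+2.05)^{-mT}-O(\varrho)$ remains. On it, $\|H(p_0+v_T-p^*)\|\leq C\gamma^T\varrho+O(\varrho^2)$. As $H$ has rank $m$, the fraction is at most $c(\gamma^T+O(\varrho))^m$, with $c$ independent of $T$ and $\varrho$. Letting $\varrho\to0$ and then $T\to\infty$ gives $\gamma\geq1/(a+2.05)$.
\end{proof}

\section{Numerical Examples}\label{sec:examples}

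The following values are computed directly from the results above. Take a controllable single-input plant with $M=1000$ and one message per sample. The sector condition $0.5\cdot10^{1-\sigma}<1/M$ asks for $\sigma=4$, that is, $a=19999$. By Theorem \ref{thm:main}, $\sigma=3$ and $a=1999$ suffice. No affine scheme works with $\sigma=2$, for which the threshold is at most $201.05$. These conclusions hold for every plant order.

For the logarithmic quantizer with $\beta=1.1$, we have $\kappa=24$ and $\sqrt{2\pi\eu}/\ln\beta>43$. No affine scheme stabilizes the scalar plant $A=40$. The plant $A=40^{1/n}I_n$, $B=I_n$ has the same Mahler measure, and it is stabilized by an affine scheme for all large $n$.

Finally, take the four-agent square of \cite{source} with $\sigma=4$, sampled and in a generic orientation. By Proposition \ref{prop:formation}, the distance errors can locally be reduced by four decimal orders per sample. No controller that uses the same messages attains a sustained rate of $4.31$ orders per sample.

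\section{Conclusion}\label{sec:conclusion}

For controllable discrete-time linear plants with affine encoders, we have located the stabilization threshold of a MULQ message between $a+2$ and $a+2.05$, for all plant orders and all causal controllers. The plaintext space must thus be essentially as large as the Mahler measure, even when exponents are conveyed for free. For fixed degree and order, polynomial encoders reduce the required size by at most a factor $O(\ln M)$. We have not decided whether the affine threshold equals $a+2$ in every dimension. The example after Lemma \ref{lem:cells} shows that this cannot be settled by improving the constant in {\bf (A2)} alone.

\end{document}
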